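# The Price of Shallow Equivariant Networks for Hierarchical Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant layers for a hierarchy can be assembled from layers for its building block by pooling and broadcasting. For nested sets, sequences or images, one such layer per level separates all inequivalent binary inputs. We determine how much of this depth *any* equivariant network can save. Let the symmetry be the iterated wreath product of an arbitrary nontrivial permutation group, acting on $N$ inputs, and let the hidden layers carry arbitrary permutation actions. We show that there is an exponent $\gamma\in(0,1]$, depending only on the building block, such that for every fixed $L$ the smallest separating network with $L$ layers has
$$\exp\big(N^{\gamma/L+o(1)}\big)$$
neurons. Polynomial size is reached at depth $(\gamma+o(1))\log N/\log\log N$, and not before. The lower bound holds for all activations, weights and numbers of channels. The exponent is $1/2$ for alternating unordered and ordered pairs, lies in $[0.5,0.695]$ for the binary tree, and tends to $1/2$ for graphs of graphs.

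## 1 Introduction

The symmetries of nested data form a wreath product. Wang, Albooyeh and Ravanbakhsh [1] showed that, for transitive building blocks, every linear map equivariant to this group is a sum of simple terms. Each term pools over inner structures, applies the map of one building block, and broadcasts the result. Their theorem assumes that hidden features transform like the input. A network is free to use other actions, for example by attaching features to tuples of inputs or to group elements. This paper asks what that freedom can buy.

For intuition, consider the two signals $11|00$ and $10|10$, each a pair of pairs. They are inequivalent, yet linear pooling confuses them, and a neuron has to look at two entries together to tell them apart. Now substitute these two signals for the symbols $0$ and $1$ in the same two patterns. The new signals agree on all statistics of three entries, and each further substitution doubles the number of entries needed. A deep network undoes the substitutions one at a time. A shallow network has to undo many at once, and equivariance forces it to repeat the responsible neuron over a large orbit.

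We show that this picture gives the exact rate of exchange between depth and size, for every building block. A network with $L$ layers can cut a hierarchy of $h$ levels into $L$ bands and resolve each band with invariants of the least possible degree. Asymptotically, no other equivariant network has a better exponent. In particular, at polynomial cost the depth $h$ can be divided by a factor of order $\log h$, and by no more.

Section 2 discusses related works and Section 3 fixes the model. Section 4 introduces the separating degree and states the trade-off. Section 5 applies it to particular hierarchies.

## 2 Related Works

Linear layers for wreath products are characterized in [1, 2] and, without transitivity, in [3]. One hidden layer with the regular action is universal [4], but for a hierarchy with a fixed block this action has $\exp(\Theta(N))$ elements. High-order tensors also give universality [5]. Pacini et al. show that separation power stabilizes with depth [6], and that a readout turns separation into approximation [7]. These works do not quantify the exchange between depth and size. Safran [8] proves an exponential depth hierarchy for unconstrained ReLU networks on real inputs, using piecewise linearity.

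**Relation to symmetric circuits.** The closest earlier trade-off is Rossman's bound for bounded-depth AND/OR formulas that compute parity and are invariant under even numbers of negations [9]; see also [10]. Circuits with counting gates are usually analyzed through *supports* [11], whose existence rests on the subgroup structure of symmetric groups. Dawar et al. [12] use supports to prove quasipolynomial depth hierarchies for symmetric algebraic circuits. Pago [13] determines the size of modular circuits for AND under wreath products of symmetric groups, and asks for a size–depth trade-off. We do not settle that question about AND. Our trade-off concerns separation, allows arbitrary activations, and covers every block, including cyclic groups, for which subgroups of small index need not have small supports. We know of no earlier matching bounds in this setting.

Several ingredients have precedents. The locality argument resembles Hella's bijective games [14], and the commutator argument is a finite, quantitative relative of one used for branch groups [15]. Degrees multiply under substitution as in dual block composition [16]. The parity examples follow Cai, Fürer and Immerman [17], and Appendix B uses a halving idea familiar from partial identification [18]. Equal power sums were used to build similar trees in [19].

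## 3 Preliminaries

### 3.1 Hierarchies

The *block* is a nontrivial permutation group $\mathcal H$ on a set $\mathbb P$ of size $n$. It need not be transitive. Let $\mathcal G_0$ be trivial and $\mathcal G_h=\mathcal G_{h-1}\wr\mathcal H$. This group acts on the $n$-ary tree of height $h$, and on its $N=n^h$ leaves $\mathbb P^h$.

A *signal* of height $h$ assigns a symbol to each leaf. Two signals are *equivalent* if they lie in the same orbit, which we call their *class*. For a node $v$, let $\mathbf x_v$ be the part of $\mathbf x$ below $v$. Let $\mathcal G^v$ be the subgroup that moves only leaves below $v$. If $v$ has height $j$, this is a copy of $\mathcal G_j$.

### 3.2 Equivariant Networks

An *$L$-layer network* has arbitrary finite $\mathcal G_h$-sets $\mathbb X_1,\dots,\mathbb X_L$ of neurons. It computes
$$\mathbf z^{(0)}=\mathbf x,\qquad \mathbf z^{(\ell)}=\sigma_\ell\big(\mathbf W_\ell\mathbf z^{(\ell-1)}+\mathbf b_\ell\big)\in\mathbb R^{\mathbb X_\ell},\qquad \Phi(\mathbf x)=\mathbf W\mathbf z^{(L)}.$$
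The affine maps are equivariant, the $\sigma_\ell$ are arbitrary pointwise functions, and $\mathbf W$ is an invariant linear map with any number of outputs. Any readout may follow the pooled features $\Phi$ at no cost. The *size* is $\sum_\ell|\mathbb X_\ell|$. Adding channels adds orbits of neurons but does not enlarge them.

A network is *complete* if $\Phi$ separates all inequivalent binary signals. This is the same as asking that some readout yield any given invariant function on $\{0,1\}^N$. Let $S(h,L)$ be the least size of a complete network with between $1$ and $L$ layers.

## 4 Depth and Size for Wreath Products

### 4.1 The Separating Degree

A real function of a signal has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ leaves. For inequivalent signals, let $\deg(\mathbf x,\mathbf y)$ be the least degree of an invariant function that separates them. Averaging over a uniformly random group element $g$ shows that
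$$\deg(\mathbf x,\mathbf y)\ge k\iff g\mathbf x\text{ and }g\mathbf y\text{ have the same law on every set of fewer than }k\text{ leaves}.\tag{1}$$
Let $k_r$ be the largest degree of a binary pair of height $r$, and $K_r$ the largest over all finite alphabets. Clearly $1\le k_r\le K_r\le n^r$.

**Example 1 (Pair of Pairs).** Fix distinct points $p,p'$ in one $\mathcal H$-orbit. Let $\mathbf e^0$ have ones at $(p,p)$ and $(p,p')$, and let $\mathbf e^1$ have ones at $(p,p)$ and $(p',p)$, with zeros elsewhere. The ones are siblings only in $\mathbf e^0$, so the signals are inequivalent. All three leaves lie in one orbit, so $g\mathbf e^0$ and $g\mathbf e^1$ have the same mean. Hence $k_2\ge2$.

> **Claim 1.** Let $\mathbf c$ be a signal of height $r$ (a *coloring*) with stabilizer $\mathcal E\le\mathcal G_r$. Let $\mathbf a^0,\mathbf a^1$ be binary signals in different $\mathcal E$-orbits, whose uniformly random $\mathcal E$-translates have the same law on every set of fewer than $m$ leaves. Then $K_{r+j}\ge mK_j$ for all $j$. If $\mathbf c$ is constant, then also $k_{r+j}\ge mk_j$.

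*Proof.* Take $\mathbf y^0,\mathbf y^1$ of height $j$ and degree $k$. For $z\in\{0,1\}$, form $\mathbf x^z$ by replacing each leaf $u$ of $\mathbf a^z$ with a copy of $\mathbf y^{a^z_u}$, and appending the color $c_u$ to every symbol in that copy. A constant color can be omitted. An equivalence between $\mathbf x^0$ and $\mathbf x^1$ would induce an element of $\mathcal E$ taking $\mathbf a^0$ to $\mathbf a^1$, so there is none.

Apply a uniformly random element of $\mathcal G_j\wr\mathcal E$, and observe fewer than $mk$ leaves. Given the component in $\mathcal E$, the fibers are independent. By (1), the observation in a fiber has a law independent of its bit unless at least $k$ of its leaves are observed. There are fewer than $m$ such fibers, and their bits have the same joint law for both $z$. An invariant function equals its own average, so none of degree below $mk$ separates $\mathbf x^0$ from $\mathbf x^1$. ∎

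In particular, $k_r$ and $K_r$ are nondecreasing, and $k_{r+j}\ge k_rk_j$.

> **Claim 2.** The limits $\lambda=\lim k_r^{1/r}=\lim K_r^{1/r}$ exist and agree, and $\sqrt2\le\lambda\le n$.

*Proof.* By Fekete's lemma, $k_r^{1/r}$ converges to its supremum, which lies in $[\sqrt2,n]$ by Example 1.

Let $T_j$ be the number of binary classes of height $j$. The multiset of the classes of the children is invariant, so $T_{j+1}\ge T_j(T_j+1)/2$. Thus $T_j\ge 2\cdot3^{2^{j-2}}$ for $j\ge2$.

An inequivalent pair of height $r$ uses at most $2n^r$ symbols. Replace these by pairwise inequivalent binary signals of height $j=O(\log r)$. The new pair is inequivalent. Composing an invariant that separates it with the substitution gives an invariant of no larger degree that separates the old pair. Therefore $k_r\le K_r\le k_{r+O(\log r)}$. ∎

We call $\gamma=\log_n\lambda\in(0,1]$ the *exponent* of the block.

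### 4.2 The Trade-off

The separating degree is defined without reference to networks or depth. The following theorem shows that it governs all depths at once.

> **Theorem 4.1.** Let $h\ge3L+2$, and put $r=\lfloor (h-2)/L\rfloor-1$ and $R=\lceil h/L\rceil$.
>
> **(a)** There are two inequivalent binary signals of height $h$ that have the same pooled features in every network with at most $L$ layers whose orbits of neurons all have fewer than $2^{k_r/2}$ elements.
>
> **(b)** For every finite set of inputs in $\mathbb R^{N\times C}$, some $\tanh$ network with at most $L$ layers and at most $N n^{RK_R}$ neurons separates all inequivalent members.
>
> Consequently, for every $\varepsilon>0$ there is $t_0=t_0(\mathcal H,\varepsilon)$ such that, whenever $h/L\ge t_0$,
> $$N^{(1-\varepsilon)\gamma/L}\ \le\ \log_2S(h,L)\ \le\ \log_2N+N^{(1+\varepsilon)\gamma/L}.\tag{2}$$

Parts (a) and (b) are proved in Appendix A. Equation (2) follows from them and Claim 2, since $r$ and $R$ differ from $h/L$ by at most $4$, and $\lambda^{h/L}=N^{\gamma/L}$. The depth $L$ may grow with $h$.

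The same law governs universal approximation. Running several networks from (b) in parallel does not enlarge any orbit. By the Stone–Weierstrass theorem, polynomials in their pooled features approximate every continuous invariant function on $[0,1]^{N\times C}$. Conversely, the pair in (a) prevents such approximation. So the least orbit size that makes $L$-layer networks with a readout universal also satisfies (2).

### 4.3 Networks of Polynomial Size

> **Corollary 4.2.** Fix the block and a constant $c>1$. As $h\to\infty$, the least depth of a complete network of size at most $N^c$ is
> $$(1+o(1))\frac{h}{\log_\lambda h}=(\gamma+o(1))\frac{\log N}{\log\log N}.$$

*Proof.* We have $\log_2N=\Theta(h)$. Fix $\delta\in(0,1)$, take $\varepsilon$ small, and let $h$ be large. If $h/L\ge(1+\delta)\log_\lambda h$, the left side of (2) exceeds $c\log_2N$. If $t_0\le h/L\le(1-\delta)\log_\lambda h$, the right side is below $c\log_2N$. ∎

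**Example 2 (Wreath Product Networks).** Suppose the block is a set, or a regular action such as a circular sequence or image. Then $h$ layers of the form given in [1], with one channel each, make a complete network; see the end of Appendix A. Corollary 4.2 says that richer actions of polynomial size can divide this depth by $(1+o(1))\log_\lambda h$, and that this is optimal.

## 5 Application: Pairs, Images, Graphs and Sets

It remains to estimate one number for each block.

> **Theorem 5.1.** Every block satisfies $\lambda\le1+\log_2|\mathcal H|$. Moreover, the following bounds hold.

| Block | $n$ | Lower bound on $\lambda$ | Upper bound on $\lambda$ |
|---|---|---|---|
| Even numbers of swaps among $m\ge2$ pairs | $2m$ | $m$ | $m$ |
| Unordered pair $\mathcal C_2$ | $2$ | $\sqrt2$ | $(1+\sqrt5)/2$ |
| Patch $\mathcal C_2^d$ of a $d$-dimensional image, $d\ge2$ | $2^d$ | $d+1-\lceil\log_2d\rceil$ | $d+1$ |
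| Graph: $\mathcal S_q$ on $q\times q$ matrices, $q\ge4$ | $q^2$ | $\lfloor q/2\rfloor$ | $1+\log_2q!$ |
| Set $\mathcal S_n$ | $n$ | $\Omega\big((n/\log n)^{1/4}\big)$ | $n$ |

The proof is in Appendix B.

**Example 3 (Exact Exponents).** For $m=2$, the first block is an unordered pair of ordered pairs. Its hierarchy has $S(h,L)=\exp(N^{1/(2L)+o(1)})$ for every fixed $L$. As $m$ grows, $\gamma=\log m/\log 2m$ tends to $1$, so no smaller exponent serves all blocks. For graphs of graphs, $\gamma\to1/2$ as $q\to\infty$.

**Example 4 (Multiresolution Signals).** For the binary tree, $0.5\le\gamma\le0.695$. Giving each of $L$ bands its regular action would cost $\exp(\Theta(N^{1/L}))$ neurons, so that design is not optimal. Even so, every complete network of fixed depth $L$ needs $\exp(\Omega(N^{1/(2L)}))$ neurons.

## Conclusion

For any hierarchy with a repeated block, using $L$ equivariant layers in place of one takes the $L$-th root of the logarithm of the optimal size, up to lower-order terms in the exponent. The block enters only through the growth rate of its separating degree. We have computed this rate exactly for one family and bounded it for the others. Its exact value for sets, including whether $\lambda=\sqrt2$ for the binary tree, is left open.

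## A Proof of Theorem 4.1

### A.1 Proof of the Lower Bound

A neuron in a small orbit has a stabilizer of small index. Such a subgroup need not contain any nontrivial $\mathcal G^v$: for the binary tree, the even permutations of the leaves are an example. We show that it contains the *commutators* of almost all $\mathcal G^v$ at a given height. We then build inputs on which commutators do as well as arbitrary elements.

**Part 1: Subgroups of small index.**

> **Claim 3.** Let a finite group contain a direct product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ and a subgroup $\mathcal S$ of index at most $s$. For all but at most $2\log_2s$ indices $i$, the subgroup $\mathcal S$ contains every commutator of elements of $\mathcal A_i$.

*Proof.* Let $\mathcal U_i$ be the projection of $\mathcal S\cap(\mathcal A_1\cdots\mathcal A_i)$ to $\mathcal A_i$. The kernel of this projection is $\mathcal S\cap(\mathcal A_1\cdots\mathcal A_{i-1})$. Hence
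$$\prod_i[\mathcal A_i:\mathcal U_i]=[\mathcal A:\mathcal S\cap\mathcal A]\le s,$$
and $\mathcal U_i=\mathcal A_i$ with at most $\log_2s$ exceptions. The same holds with the factors in reverse order.

Let $i$ be exceptional in neither order, and let $g,g'\in\mathcal A_i$. Then $\mathcal S$ contains elements $ug$ and $g'u'$ with $u\in\mathcal A_1\cdots\mathcal A_{i-1}$ and $u'\in\mathcal A_{i+1}\cdots\mathcal A_m$. Their commutator is that of $g$ and $g'$. ∎

**Part 2: The inputs.** Fix binary signals $\mathbf a^0,\mathbf a^1$ of height $r$ and degree $k_r$. Since $r\ge2$, we have $k_r\ge2$. Let $p,p'$ and $\mathbf e^0,\mathbf e^1$ be as in Example 1. Write $\operatorname{pad}(\mathbf y)$ for the signal, one level higher, that has $\mathbf y$ below child $p$ and zeros below all other children.

For $z\in\{0,1\}$ we define distributions $\mu_\ell^z$ on binary signals of height $h_\ell=2+(\ell-1)(r+1)$.

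- The distribution $\mu_1^z$ is uniform on the class of $\mathbf e^z$.
- To sample $\mu_{\ell+1}^z$, draw $\mathbf a$ uniformly from the class of $\mathbf a^z$. Replace each leaf $u$ with $\operatorname{pad}(\mathbf y_u)$, where the $\mathbf y_u\sim\mu_\ell^{a_u}$ are drawn independently.

By induction, the support of $\mu_\ell^z$ lies in one class, because fibers can be transformed independently. The classes for $z=0,1$ differ. Indeed, padding preserves inequivalence, so an equivalence at stage $\ell+1$ would induce one between $\mathbf a^0$ and $\mathbf a^1$.

We have $h_{L+1}\le h$. Place the signals in the supports of $\mu_{L+1}^0$ and $\mu_{L+1}^1$ below one fixed node, with zeros elsewhere. Call the resulting set of inputs $\mathcal X$. It meets exactly two classes.

Let $\mathbb V_\ell$ be the set of nodes of height $h_\ell$ at which samples of $\mu_\ell^0$ or $\mu_\ell^1$ are placed. This set is the same for all inputs in $\mathcal X$, and $\mathbb V_{L+1}$ is a single node. To *resample* $\mathbf x\in\mathcal X$ at $v\in\mathbb V_\ell$ is to replace $\mathbf x_v$ with a fresh sample from the $\mu_\ell^z$ of the same class. The result lies in $\mathcal X$, and equals $g\mathbf x$ for some $g\in\mathcal G^v$.

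> **Claim 4.** Let $\mathcal S\le\mathcal G_h$ have index at most $s$, and let $1\le\ell\le L$. There is a set $\mathbb B\subseteq\mathbb V_\ell$ with $|\mathbb B|\le2\log_2s$ such that resampling at a node of $\mathbb V_\ell\setminus\mathbb B$ never changes an $\mathcal S$-invariant function.

*Proof.* The parents $v^+$ of the nodes $v\in\mathbb V_\ell$ are distinct and have equal height. So the groups $\mathcal G^{v^+}$ form a direct product. Let $\mathbb B$ be the set of exceptions in Claim 3.

Take $v\in\mathbb V_\ell\setminus\mathbb B$ and $g\in\mathcal G^v$. Choose $t\in\mathcal G^{v^+}$ that moves $v$, which is child $p$, to child $p'$. Then $g\,tg^{-1}t^{-1}\in\mathcal S$. The factor $tg^{-1}t^{-1}$ moves only leaves below child $p'$, where every $\mathbf x\in\mathcal X$ is zero. So this element of $\mathcal S$ maps $\mathbf x$ to $g\mathbf x$. ∎

**Part 3: Each layer climbs one stage.** Consider a network whose orbits have size at most $s$, where $2\log_2s<k_r$. By appending identity layers, we may assume it has exactly $L$ layers.

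> **Claim 5.** On $\mathcal X$, each neuron in layer $\ell$ is a function of $(\mathbf x_v)_{v\in\mathbb B}$ for some $\mathbb B\subseteq\mathbb V_\ell$ with $|\mathbb B|<k_r$.

*Proof.* Let $f$ be the pre-activation of the neuron. By equivariance, $f$ is invariant under the stabilizer of the neuron, which has index at most $s$. Take $\mathbb B$ from Claim 4. Obtain $\tilde{\mathbf x}$ from $\mathbf x\in\mathcal X$ by resampling independently at all nodes of $\mathbb V_\ell\setminus\mathbb B$. Then
$$f(\mathbf x)=\mathbb E f(\tilde{\mathbf x}).\tag{3}$$

If $\ell=1$, then $f$ is affine. The distributions $\mu_1^0,\mu_1^1$ have the same mean, and all entries that are not below $\mathbb V_1$ vanish. So the right side of (3) depends only on $(\mathbf x_v)_{v\in\mathbb B}$.

If $\ell>1$, then $f$ is an affine combination of neurons $\phi$ of layer $\ell-1$. By induction, each $\phi$ is a function of $(\mathbf x_u)_{u\in\mathbb A}$ for some $\mathbb A\subseteq\mathbb V_{\ell-1}$ with $|\mathbb A|<k_r$.

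Consider a resampled node $v$. The nodes of $\mathbb A$ below it correspond to fewer than $k_r$ leaves of the pattern $\mathbf a$ drawn at $v$. By (1), the bits at these leaves have the same joint law for $z=0$ and $z=1$. Hence so do the subsignals $\tilde{\mathbf x}_u$ at these nodes.

Different nodes $v$ are resampled independently, and the other nodes of $\mathbb A$ lie below $\mathbb B$. Thus $\mathbb E\phi(\tilde{\mathbf x})$ depends only on $(\mathbf x_v)_{v\in\mathbb B}$. By linearity and (3), so does $f$, and therefore so does $\sigma_\ell(f)$. ∎

A pooled feature is a linear combination of neurons of layer $L$, and it is invariant under all of $\mathcal G_h$. The inductive step therefore applies to it with $\ell=L+1$ and $\mathbb B=\emptyset$. So $\Phi$ is constant on $\mathcal X$, which proves (a). ∎

Residual connections do not affect this proof. On $\mathcal X$, an input entry or a neuron of any earlier layer also depends on fewer than $k_r$ of the subsignals at $\mathbb V_{\ell-1}$.

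### A.2 Proof of the Upper Bound

Cut the levels into at most $L$ bands of height at most $R$, and put $K=K_R$. We use one layer per band, starting from the leaves.

Before a band is processed, each node $u$ at its bottom has a *code* $y_u=\psi(\mathbf x_u)$. The function $\psi$ is invariant, and it is injective on the classes that occur in the given inputs. The codes are an equivariant linear function of the previous layer. At the leaves, the codes are the input vectors themselves.

Let the band have height $j$, and let $v$ be a node at its top. The codes below $v$ form a signal $\mathbf y$ of height $j$. Among the given inputs, its class determines the class of $\mathbf x_v$.

Create one neuron for each such $v$ and each tuple $\mathbf u=(u_1,\dots,u_K)\in(\mathbb P^j)^K$. Writing $o$ for the $\mathcal G_j$-orbit of $\mathbf u$, define the neuron and the new code by
$$z_{v,\mathbf u}=\tanh\Big(b_o+\sum_{i=1}^K\langle w_{o,i},y_{vu_i}\rangle\Big),\qquad y_v=\sum_o a_o\sum_{\mathbf u\in o}z_{v,\mathbf u}.\tag{4}$$
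Both maps are equivariant. The second is linear, so it is absorbed into the next layer or into the final pooling.

Let $\mathbf y,\mathbf y'$ be inequivalent. Their degree is at most $K$. By (1), for some orbit $o$ the multisets $\{(y_{u_1},\dots,y_{u_K})\}_{\mathbf u\in o}$ and $\{(y'_{u_1},\dots,y'_{u_K})\}_{\mathbf u\in o}$ differ.

The functions $\tanh(b+\langle w,\cdot\rangle)$ span a dense subspace of the continuous functions on any compact set [20]. So one of them has different sums over the two multisets. The difference between the two new codes is therefore a nonzero real-analytic function of the parameters $(a,b,w)$. Only finitely many pairs occur, so almost every choice of parameters separates them all.

At the root, the code separates all inequivalent inputs. The tree has fewer than $N$ inner nodes, and each carries at most $n^{RK}$ neurons. This proves (b). ∎

For Example 2, take bands of height one. For a set, tuples of length one suffice. For a regular action, the orbit of one tuple listing all of $\mathbb P$ suffices, and the first map in (4) is a convolution followed by $\tanh$. In both cases there is one neuron per child of $v$. Broadcasting its value to the leaves below that child gives a layer of the form in [1].

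## B Proof of Theorem 5.1

### B.1 Upper Bounds

Let $\nu$ be a nonzero real weighting of finitely many classes of height $r$. Say that an invariant function $f$ *detects* $\nu$ if $\sum_c\nu(c)f(c)\ne0$. Let $\Delta_r(t)$ be the least degree that suffices to detect every weighting supported on at most $t$ classes, over any finite alphabet. Then
$$\Delta_r(1)=0,\qquad \Delta_0(t)\le1,\qquad K_r\le\Delta_r(2).$$

A class of height $r+1$ is an $\mathcal H$-orbit of $n$-tuples of classes of height $r$. Given a weighting $\nu$ of $t$ such classes, spread each weight evenly over its orbit. This gives a nonzero tensor $\tilde\nu$ with at most $t|\mathcal H|$ nonzero entries.

Suppose invariants $f_1,\dots,f_n$ of height $r$ satisfy $\langle\tilde\nu,f_1\otimes\dots\otimes f_n\rangle\ne0$. Then the $\mathcal H$-average of $\prod_pf_p(\mathbf x_p)$ is invariant, detects $\nu$, and has degree at most $\sum_p\deg f_p$.

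> **Claim 6.** For any nonzero tensor with $T$ nonzero entries, such functions exist with $\deg f_p\le\Delta_r(t_p)$, for some positive integers satisfying $\prod_pt_p\le T$.

*Proof.* We use induction on the order of the tensor. Order one is the definition of $\Delta_r$. Let $t_1$ be the number of nonzero slices along the first index. The sparsest has at most $T/t_1$ nonzero entries, and we choose $f_2,\dots,f_n$ for that slice. Contracting the whole tensor with them gives a nonzero weighting of at most $t_1$ classes. Choose $f_1$ to detect it. ∎

**General blocks.** Let $\beta=1+\log_2|\mathcal H|$. Suppose $\Delta_r(t)\le\beta^r\log_2t$ for all $t$, as holds for $r=0$. For $t\ge2$, Claim 6 gives
$$\Delta_{r+1}(t)\le\beta^r\log_2(t|\mathcal H|)\le\beta^{r+1}\log_2t.$$
Hence $K_r\le\beta^r$ and $\lambda\le\beta$.

**The binary tree.** Let $\varphi=(1+\sqrt5)/2$ and $\alpha=\log_2\varphi$. Define a nondecreasing function by $w(1)=0$, $w(3)=\varphi$, and $w(t)=(t/2)^\alpha$ otherwise. Note that $\varphi w(t)\ge t^\alpha$ for $t\ge2$. We show by induction that $\Delta_r(t)\le\varphi^rw(t)$, which holds for $r=0$.

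Let $\nu$ be supported on exactly $t\ge2$ classes. Then $\tilde\nu$ is a symmetric matrix with $t$ nonzero entries on or above the diagonal. Suppose it has $t_1$ nonzero rows, the sparsest with $t_2$ nonzero entries. Then $t_2\le t_1$ and $t_1t_2\le2t$. The $i$-th nonzero row has at least $t_2-i+1$ nonzero entries on or above the diagonal, so also $t\ge t_2(t_2+1)/2$.

By the proof of Claim 6, it suffices to check that $w(t_1)+w(t_2)\le\varphi w(t)$.

- If $t_2=1$, the sum is at most $w(2t)=t^\alpha$.
- If $t_2=2$, then $t_1\le t$ and $t\ge3$, so $w(t)\ge\varphi$. The sum is at most $w(t)+1\le(1+1/\varphi)w(t)=\varphi w(t)$.
- If $t_2\ge3$, then $t\ge6$, so $\max(t_1,4)\le2t/3$. The sum is at most $2(t/3)^\alpha\le t^\alpha$, because $3^\alpha>2$.

Thus $K_r\le\varphi^r$. The other upper bounds in the table follow from the general bound and Claim 2.

### B.2 Lower Bounds

The bound for the unordered pair is in Claim 2. Three further rows follow from one observation.

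Let $\mathbb E_m\subseteq\mathbb F_2^m$ be the subspace of vectors of even weight. Suppose we have distinct binary signals $\mathbf a(z)$ of height one, for $z\in\mathbb F_2^m$, in which each entry depends on at most one coordinate of $z$. Suppose the stabilizer of a coloring acts on them by adding vectors of $\mathbb E_m$ to $z$, and that all these vectors occur. Any $m-1$ coordinates are uniform on either coset of $\mathbb E_m$. So Claim 1 applies to an even and an odd $z$, giving $K_j\ge m^j$ and $\lambda\ge m$.

**Even swaps.** The group $\mathbb E_m$ acts on $\{1,\dots,m\}\times\mathbb F_2$ by $w\cdot(i,b)=(i,b+w_i)$. Use the constant coloring and $a(z)_{(i,b)}=z_i+b$.

**Image patches.** Put $m=d+1-\lceil\log_2d\rceil\le d$. Write $\mathcal C_2^d\cong\mathbb E_m\times\mathbb I$, where $|\mathbb I|\ge d\ge m$, and number the elements of $\mathbb I$ from $1$. Color $(w,i)$ by $i$, so that the stabilizer is $\mathbb E_m$. Set $a(z)_{(w,i)}=z_i+w_i$ for $i\le m$, and zero otherwise.

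**Graphs.** Put $m=\lfloor q/2\rfloor$. Name the vertices $(i,b)\in\mathbb Z_m\times\mathbb F_2$, giving a leftover vertex its own index $i$. Color each matrix entry by the indices of its row and column. The stabilizer consists of the maps $(i,b)\mapsto(i,b+w_i)$ for $w\in\mathbb F_2^m$. Put $z_i+b+b'$ at entry $((i,b),(i+1,b'))$, and zero elsewhere. The map given by $w$ adds $(w_i+w_{i+1})_i$ to $z$, and these vectors range over $\mathbb E_m$.

**Sets.** Here we use the classical pigeonhole argument for equal power sums. A binary class of height two is a multiset of $n$ fiber sums in $\{0,\dots,n\}$, so there are $\binom{2n}{n}\ge2^n$ classes.

Averaging monomials shows that an invariant of degree at most $k$ is a symmetric polynomial of degree at most $k$ in the fiber sums. It is therefore determined by their first $k$ power sums, which take at most $(n+1)^{k(k+3)/2}$ joint values. If this number is below $2^n$, two classes agree on all such invariants. Hence $k_2=\Omega(\sqrt{n/\log n})$, and the bound follows from $\lambda\ge\sqrt{k_2}$. ∎
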